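\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{FedPGT Revisited: Short Proofs of the Convergence and Scheduling Bounds for Progressive Gradient Transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vehicular federated learning (VFL), the channel decides how much of a gradient reaches the server. The FedPGT scheme of Yan, Chen, Sun, Zhou and Niu therefore sends the largest entries first. Its analysis consists of a convergence bound with a power-law truncation term and a bound on the gap between online and offline scheduling. In this paper, we give short, self-contained proofs of both theorems with no loss in the constants. For the convergence bound, counting the unsent entries by magnitude produces the truncation term as a single integral, and a standard descent step completes the proof. For the scheduling bound, we remove the Lyapunov analysis altogether. The first slot of a round already makes the error term of that theorem exceed the whole range of the objective. This gives a stronger inequality, valid for each vehicle separately and without the term in $1/V$. It also shows that the bound holds for every resource allocation rule.
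\end{abstract}

\section{Introduction}

VFL trains a shared model on data that stay on board the vehicles. A vehicle may lose its link to the roadside unit (RSU) in the middle of an upload, so it is useful to order the upload in such a way that every prefix is informative. FedPGT \cite{fedpgt} does this by sending gradient entries in decreasing order of magnitude, while the RSU allocates radio resources slot by slot.

Two theorems support this design. The first \cite[Theorem~1]{fedpgt} bounds the average squared gradient norm in terms of the numbers of delivered entries, and supplies the objective of the scheduler. Its proof combines a descent argument with a separate lemma on the tail of a power-law series. The second \cite[Theorem~2]{fedpgt} compares the online scheduler with the offline optimum and bounds its energy use. Its proof, the longer of the two, uses a quadratic Lyapunov function, growth bounds for two virtual queues, a drift-plus-penalty comparison, Jensen's inequality and a Lipschitz estimate. We know of no other proof of either theorem.

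In this work, we prove both theorems directly from the model. Our contributions are the following.

\begin{itemize}
\item We prove the convergence bound without auxiliary lemmas. One integral of a counting function replaces the four successive estimates of the tail series in \cite{fedpgt}, and its value is exactly the required term. The descent and variance steps remain the standard ones.

\item We prove the scheduling bound in three displayed lines. Of the five tools listed above, only the Lipschitz estimate remains. The resulting inequality is stronger than the original.

\item We identify a limitation of the scheduling bound. Since our proof does not use the optimality of the resource allocation, the bound cannot distinguish FedPGT from any other allocation rule.
\end{itemize}

Section II discusses earlier work, and Section III recalls the model. Section IV states the convergence bound and the resulting optimization problem. Section V treats the online scheme, and Section VI concludes. The complete proofs are in the appendices.

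\section{Related Work}

\subsection{Sparsification and Inexact Gradients}

The authors of \cite{stich,alistarh} analyze top-$k$ sparsification with error accumulation, which FedPGT does not use. The authors of \cite{biased} treat stochastic gradient descent with general biased updates, assuming bounds on their bias and variance. We use the well-known form of the descent inequality that holds for an arbitrary update direction. It appears, for example, in \cite{page}, and it is also the starting point in \cite{fedpgt}.

Describing power-law decay by the number of entries above a threshold is classical in nonlinear approximation \cite{devore,cohen}. Recovering a norm from such counts is the layer-cake formula \cite{lieb}. For gradients, the relation between thresholding and top-$k$ selection is discussed in \cite{sahu}. None of these tools is new here. We only observe that the count gives the truncation term of \cite{fedpgt}, including its constant, in one step.

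\subsection{Finite-Horizon Lyapunov Scheduling}

Drift-plus-penalty control with auxiliary variables is developed in \cite{neelybook}, and its sample-path version in \cite{neely}. The authors of \cite{sun} and \cite{v2v} derive finite-horizon bounds of this kind for energy-constrained federated learning. These are the closest predecessors of the scheduling theorem of \cite{fedpgt}. For a different finite-horizon problem, the authors of \cite{jeong} note that the slack in a queue-based budget bound can be as large as the allocation itself. Our proof rests on a similar phenomenon, which in FedPGT occurs on every sample path.

\section{System Model}

We recall the parts of the model of \cite{fedpgt} that enter the two theorems.

\subsection{VFL Model}

Vehicle $n$ has a differentiable local loss $F_n:\mathbb R^I\to\mathbb R$. The global loss is $F=\E_{n\sim\mathcal P}[F_n]$, where $\mathcal P$ is the vehicle distribution, and $\nabla F=\E_{n\sim\mathcal P}[\nabla F_n]$. Training starts from a fixed $\bs w^{(0)}$ and lasts $R$ rounds.

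Round $r$ has a given number $N^{(r)}\ge1$ of participants, indexed by $\mathcal N^{(r)}$. Conditionally on the past, the participants and their mini-batches are sampled independently of one another, and each participant has law $\mathcal P$. Given also its identity, vehicle $n$ computes a stochastic gradient $\bs g_n^{(r)}$ with mean $\nabla F_n(\bs w^{(r-1)})$. The RSU then sets
\begin{equation}
\bs w^{(r)}=\bs w^{(r-1)}-\frac{\eta}{N^{(r)}}\sum_{n\in\mathcal N^{(r)}}\Psi_n^{(r)}(\bs g_n^{(r)}).
\label{update}
\end{equation}
Here $\Psi_n^{(r)}$ keeps the $k_n^{(r)}$ entries of largest magnitude and replaces the others by zero. We omit the superscript $(r)$ when the round is fixed.

\subsection{Computation and Communication Model}

A round has $T$ slots of length $\tau$. Local training at vehicle $n$ takes time $\rho_n>0$ and energy $\xi_n$. In slot $t$, the RSU chooses an \emph{admissible allocation}. This means that each resource block goes to at most one vehicle, the peak power limits are respected, and nothing is given to a vehicle that is still training or has finished its upload. The allocation and the channel determine a rate $A_n(t)\ge0$ and an energy $e_n(t)$. Their formulas will not be needed.

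\subsection{Progressive Gradient Transmission}

With $b$ bits per value, the number of entries delivered in slot $t$ is
\[
\kappa_n(t)=\min\bigg\{\bigg\lfloor\frac{\tau A_n(t)}{b+\lceil\log_2I\rceil}\bigg\rfloor,\ I-\sum_{t'<t}\kappa_n(t')\bigg\}.
\]
Hence the total for the round satisfies
\begin{equation}
0\le k_n=\sum_{t=1}^T\kappa_n(t)\le I.
\label{range}
\end{equation}
A vehicle is still training in slot $t$ if $(t-1)\tau<\rho_n$. This always holds for $t=1$, so
\begin{equation}
\kappa_n(1)=0.
\label{idle}
\end{equation}

\section{Problem Formulation}

\subsection{Convergence Analysis}

The following four assumptions are those of \cite{fedpgt}.

\noindent\emph{Assumption 1:} There are $C_n^{(r)}>0$ and $\alpha_n^{(r)}>\frac12$ such that, for $1\le i\le I$, the $i$-th largest magnitude among the entries of $\bs g_n^{(r)}$ is at most $C_n^{(r)}i^{-\alpha_n^{(r)}}$.

\noindent\emph{Assumption 2:} Over the choice of the mini-batch, $\E\|\bs g_n^{(r)}-\nabla F_n(\bs w^{(r-1)})\|^2\le\sigma^2$.

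\noindent\emph{Assumption 3:} For every $\bs w$, we have $\E_{n\sim\mathcal P}\|\nabla F_n(\bs w)-\nabla F(\bs w)\|^2\le\delta^2$.

\noindent\emph{Assumption 4:} For every $n$, $\bs w$ and $\bs v$,
\[
F_n(\bs w+\bs v)\le F_n(\bs w)+\langle\nabla F_n(\bs w),\bs v\rangle+\tfrac L2\|\bs v\|^2.
\]

Both theorems are expressed through one function.

\noindent\textbf{Definition 1 (Truncation Cost).} For real $k\ge0$, let
\begin{equation}
U_n^{(r)}(k)\triangleq\frac{(C_n^{(r)})^2\alpha_n^{(r)}}{2\alpha_n^{(r)}-1}\,(k+1)^{-(2\alpha_n^{(r)}-1)}.
\label{cost}
\end{equation}

\noindent\textbf{Theorem 1 (Convergence Bound \cite{fedpgt}).} \emph{Under Assumptions 1--4, for $0<\eta\le1/L$,}
\begin{equation}
\begin{aligned}
&\frac1R\sum_{r=0}^{R-1}\E\|\nabla F(\bs w^{(r)})\|^2\\
&\le\frac{2\big(F(\bs w^{(0)})-\E[F(\bs w^{(R)})]\big)}{\eta R}
+\frac1R\sum_{r=1}^R\frac{2(\sigma^2+\delta^2)}{N^{(r)}}\\
&\quad+\frac1R\sum_{r=1}^R\frac{4}{N^{(r)}}\,\E\sum_{n\in\mathcal N^{(r)}}U_n^{(r)}(k_n^{(r)}).
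\end{aligned}
\label{conv}
\end{equation}

\noindent\emph{Proof:} See Appendix \ref{app1}.\hfill$\square$

\noindent\textbf{Remark 1.} The quantities $k_n^{(r)}$, $C_n^{(r)}$ and $\alpha_n^{(r)}$ may depend arbitrarily on the gradients and channels of all vehicles, which is why the last term carries an expectation. When they are deterministic, \eqref{conv} is exactly the inequality printed in \cite{fedpgt}. As there, $\E[F(\bs w^{(R)})]$ is understood to be finite.

\noindent\textbf{Remark 2.} The condition $\eta\le1/L$ is imposed in Appendix~B of \cite{fedpgt}. Unbiased, independent sampling is used implicitly in the same place to obtain the factor $1/N^{(r)}$, and independence cannot simply be dropped. For example, take $I=R=L=\eta=1$, $F_n(w)=w^2/2$ and $w^{(0)}=0$, and let four vehicles all deliver the same uniformly random sign as their gradient. With $\sigma=C_n=1$, $\delta=0$ and $\alpha_n=2$, inequality \eqref{conv} would read $0\le-1+\frac12+\frac13$.

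\subsection{Problem Formulation}

The scheduler of \cite{fedpgt} targets the last term of \eqref{conv}. Fix a round and a realization of its gradients and channels. Given energy budgets $E_n^{\rm cons}\ge\xi_n$, the offline problem is
\begin{align*}
P0:\ \min\ &\sum_{n\in\mathcal N}U_n(k_n)\\
\text{s.t.}\ \ &\xi_n+\sum_{t=1}^Te_n(t)\le E_n^{\rm cons},\quad\forall n\in\mathcal N,
\end{align*}
where the minimum is over sequences of admissible allocations. We write $k_n^*$ for the totals of an optimal solution.

\section{Progressive Gradient Transmission Scheme}

\subsection{The Online Procedure}

FedPGT uses a weight $V>0$, auxiliary variables $\gamma_n(t)\in[0,I/T]$ and two virtual queues. With $\epsilon_n(t)\triangleq e_n(t)-(E_n^{\rm cons}-\xi_n)/T$, the queues evolve as
\begin{align*}
q_n(t+1)&=\max\{q_n(t)+\epsilon_n(t),0\},\\
\zeta_n(t+1)&=\zeta_n(t)+\kappa_n(t)-\gamma_n(t).
\end{align*}
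In each slot the RSU solves two problems, for which we keep the labels of \cite{fedpgt}. The admissible allocation solves
\[
P3:\ \min\sum_{n\in\mathcal N}\big(q_n(t)e_n(t)+\zeta_n(t)\kappa_n(t)\big),
\]
and, separately for each $n$, the variable $\gamma_n(t)$ solves
\[
P4:\ \min_{0\le\gamma\le I/T}\ \frac{VC_n^2\alpha_n}{2\alpha_n-1}\Big(\gamma+\frac1T\Big)^{-(2\alpha_n-1)}-\zeta_n(t)\gamma.
\]
A dagger marks the values produced by this procedure.

\subsection{Performance Bound}

As in \cite{fedpgt}, put
\begin{gather*}
\phi_n\triangleq\max_t|\epsilon_n^\dagger(t)|,\qquad
\varphi_n\triangleq\max_t|\kappa_n^\dagger(t)-\gamma_n^\dagger(t)|,\\
\Phi\triangleq\max_n\{\phi_n^2+\varphi_n^2\}.
\end{gather*}
We take these maxima along the online run. If they also range over the offline solution, or over all admissible decisions, then $\Phi$ can only increase and the bounds below remain true.

\noindent\textbf{Theorem 2 (Scheduling Bound).} \emph{Let $q_n(1)=\zeta_n(1)=0$ for all $n$. Then every vehicle satisfies}
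\begin{align}
U_n(k_n^\dagger)&\le U_n(k_n^*)+C_n^2\alpha_nT\sqrt\Phi,\label{gap}\\
\xi_n+\sum_{t=1}^Te_n^\dagger(t)&\le E_n^{\rm cons}+T\sqrt\Phi.\label{energy}
\end{align}
\emph{In particular, both conclusions of \cite[Theorem~2]{fedpgt} hold:}
\begin{equation}
\begin{aligned}
\sum_{n\in\mathcal N}U_n(k_n^\dagger)&\le\sum_{n\in\mathcal N}U_n(k_n^*)\\
&+\sum_{n\in\mathcal N}\Big(\frac{T^{2-2\alpha_n}\Phi}{V}+C_n^2\alpha_nT\sqrt{2\Phi}\Big),
\end{aligned}
\label{origgap}
\end{equation}
\emph{and vehicle $n$ spends energy at most $E_n^{\rm cons}+T\sqrt{2\Phi}$.}

\noindent\emph{Proof:} See Appendix \ref{app2}.\hfill$\square$

\noindent\textbf{Remark 3.} The proof does not use $P3$. Theorem~2 therefore covers the greedy allocation algorithm that FedPGT runs in practice, whereas the theorem in \cite{fedpgt} assumes that $P3$ is solved exactly. For the same reason, it covers the rule that never transmits. The proof shows that $T\sqrt\Phi\ge I$, so the error term in \eqref{origgap} exceeds the difference between the objective values of any two schedules. The bound is thus true, but it does not certify that the scheduler is close to optimal. This observation does not affect the experimental results of \cite{fedpgt}.

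\section{Conclusion}

We gave short proofs of both theorems on FedPGT. The convergence bound follows from one counting integral and the usual descent and variance estimates. The scheduling bound follows, in a stronger form, from the first slot alone. A guarantee that separates FedPGT from other schedulers would need a smaller error term, presumably under statistical assumptions on the channel, and we leave this question open.

\appendices

\section{Proof of Theorem 1}
\label{app1}

Fix a round $r$, and let $\bs d_n=\bs g_n-\Psi_n(\bs g_n)$ be the unsent part of $\bs g_n$. By Assumption~1, the numbers $y_i=[\bs d_n]_i^2/C_n^2$ are all at most $\lambda=(k_n+1)^{-2\alpha_n}$, and at most $s^{-1/(2\alpha_n)}$ of them exceed any given $s>0$. Since $y_i=\int_0^\lambda\mathbf 1\{y_i>s\}\,ds$, summing over $i$ gives
\begin{equation}
\|\bs d_n\|^2\le C_n^2\int_0^\lambda s^{-1/(2\alpha_n)}\,ds=2U_n(k_n).
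\label{count}
\end{equation}

Put $\bs a=\nabla F(\bs w^{(r-1)})$ and $\bs x=\frac1N\sum_n(\bs g_n-\bs a)$. The step in \eqref{update} is $-\eta\bs u$, where $\bs u=\bs a+\bs x-\frac1N\sum_n\bs d_n$. Assumption~4, averaged over $\mathcal P$, and $\eta L\le1$ give
\begin{equation}
\begin{aligned}
&\|\bs a\|^2+\frac2\eta\big(F(\bs w^{(r)})-F(\bs w^{(r-1)})\big)\\
&\quad\le\|\bs a\|^2-2\langle\bs a,\bs u\rangle+\|\bs u\|^2
=\Big\|\bs x-\frac1N\sum_n\bs d_n\Big\|^2\\
&\quad\le2\|\bs x\|^2+\frac4N\sum_nU_n(k_n).
\end{aligned}
\label{step}
\end{equation}
The last line is the Cauchy--Schwarz inequality with weights $1,\frac1N,\dots,\frac1N$, whose sum is $2$, followed by \eqref{count}.

The vector $N\bs x$ is the sum of the $2N$ vectors $\bs g_n-\nabla F_n(\bs w^{(r-1)})$ and $\nabla F_n(\bs w^{(r-1)})-\bs a$. Given the past, these are centered and pairwise uncorrelated: different participants are independent, and the first vector of each pair is centered given the vehicle's identity, which determines the second. Assumptions~2 and~3 thus give $\E\|\bs x\|^2\le(\sigma^2+\delta^2)/N$. Averaging \eqref{step} over $r=1,\dots,R$ and taking expectations yields \eqref{conv}.\hfill$\square$

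\section{Proof of Theorem 2}
\label{app2}

Since $\zeta_n(1)=0$, the objective of $P4$ in the first slot is strictly decreasing, so $\gamma_n^\dagger(1)=I/T$. By \eqref{idle},
\[
T\sqrt\Phi\ge T\,|\kappa_n^\dagger(1)-\gamma_n^\dagger(1)|=I.
\]
Both $k_n^\dagger$ and $k_n^*$ lie in $[0,I]$ by \eqref{range}, and on this interval $|U_n'(k)|=C_n^2\alpha_n(k+1)^{-2\alpha_n}\le C_n^2\alpha_n$. Hence
\[
U_n(k_n^\dagger)-U_n(k_n^*)\le C_n^2\alpha_nI\le C_n^2\alpha_nT\sqrt\Phi,
\]
which is \eqref{gap}. By the definitions of $\epsilon_n$ and $\phi_n$,
\[
\xi_n+\sum_{t=1}^Te_n^\dagger(t)-E_n^{\rm cons}=\sum_{t=1}^T\epsilon_n^\dagger(t)\le T\phi_n\le T\sqrt\Phi,
\]
which is \eqref{energy}. The bounds of \cite{fedpgt} follow by summing \eqref{gap} over $n$, since $\Phi/V\ge0$ and $\sqrt\Phi\le\sqrt{2\Phi}$.\hfill$\square$

\end{document}
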